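# The Price of Memory in Sequential Classification with Empirically Observed Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker holds a training sequence of length $N$ from each class and reads a test sequence one symbol at a time. We require the probability of a wrong decision to be at most $\delta$ for all Markov sources of order $k$, with no mixing assumption, and ask how soon a decision is possible. The classical theory keeps $k$ fixed. We allow $k$, $N$ and $\delta$ to scale arbitrarily and prove a *matching law* for every fixed pair of positive finite-order sources. A decision becomes possible when the expected number of length-$k$ substrings shared by the test sequence and the *wrong* training sequence reaches $\log(1/\delta)$, up to logarithmic factors. One universal test attains this limit, and the converse holds even for tests designed for the true pair. The converse rests on a general result that simulates non-intersecting trajectories of two different Markov chains by a single random chain. For memoryless sources and $k$ proportional to $\log N$, we obtain the exact exponent of the optimal stopping time. In particular, the largest order against which two sequences of equal length can be certified to differ is asymptotically the length of their longest common substring.

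## I. Introduction

Texts, genomes and sensor recordings are often classified as they arrive, by comparison with labelled examples collected earlier. Successive symbols of such data are dependent, and one seldom knows how fast the dependence dies out. An error guarantee computed for memoryless sources can then be misleading, because a single source with memory may imitate one coin for a long time and another coin afterwards. It is natural to demand a guarantee for all Markov sources of a given order, and to ask how much this delays the decision.

Sources with memory have been part of this subject from its beginning. Ziv [1] related classification with training data to universal compression, and Gutman [2] found an asymptotically optimal fixed-length test for Markov sources of a fixed order. Later refinements mostly concern memoryless sources. Zhou, Tan and Motani [3] obtained second-order asymptotics. Haghifam, Tan and Khisti [4] introduced the setting with fixed training sequences and a sequential test sequence, and Li and Wang [5] characterized optimal exponents in this and related settings. Large alphabets are treated in [6]–[8]. Coincidences between samples are essential there because the pair of sources is unknown and chosen adversarially.

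For dependent data, Ziv and Merhav [9] showed that string matching gives a consistent classifier, while Ryabko [10] showed that equality of two general ergodic sources cannot be tested consistently. Finite-sample tests for Markov chains, such as [11], [12], are analyzed for trajectories long enough to cover the state space.

In this paper we take the setting of [4] and require its error guarantee to hold for all sources of order $k$. The number of states may far exceed $N$, so that most states are never visited. We show that string matching is then *necessary*, however different the two sources look.

### A. Main Contribution

We construct a universal sequential test (Theorem 2) and prove a converse for every fixed pair of positive finite-order sources (Theorem 3). Both are expressed through one overlap count, and they agree up to logarithmic factors in that count. They give the exact exponent of the optimal stopping time, from constant to exponentially small error probability (Corollaries 1–3), and they extend to several classes (Theorem 4). The main new tool is a splitting lemma for arbitrary pairs of Markov chains (Lemma 2).

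### B. Paper Outline

Section II treats two classes and Section III treats several. Section IV contains the proofs, apart from one moment computation given in the Appendix.

### C. Notations

The alphabet $\mathcal X$ is finite, logarithms are natural, and $[a]_+=\max\{a,0\}$. We write $\mathrm H$ and $\mathrm D$ for entropy and relative entropy, or for their rates when the arguments are stationary sources. For a stationary source $P$, the probability of a word $w$ is $P(w)$. Elements of $\mathcal S=\mathcal X^k$ are called *contexts*. Throughout,
$$L=\log(1/\delta),\qquad \Lambda=k+\log N .$$
The positive constants $c,C$ may change from line to line. They depend on the true sources and on accuracy parameters $\varepsilon,\eta$, but never on $k,N,n,\delta$.

## II. Binary Sequential Classification

### A. Problem Statement and Existing Results

Let $\mathcal M_k$ be the set of Markov sources of order $k\ge1$. Each is given by an initial law on $\mathcal S$ and a kernel $V(a|s)$. The decision maker has training sequences $X_1^N\sim P_1$ and $X_2^N\sim P_2$. Under hypothesis $H_i$, the test sequence $Y_1,Y_2,\dots$ has law $P_i$. The three sequences are independent, and $\mathrm P_i$ denotes their joint law.

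**Definition 1 (Test).** A test is a possibly randomized pair $(T,d)$. Here $T\in\mathbb N\cup\{\infty\}$ is a stopping time for the observations $(X_1^N,X_2^N,Y^n)$, and $d\in\{H_1,H_2\}$ is the decision made at time $T$.

**Definition 2 (Reliability).** A test is *$(k,\delta)$-reliable* if $\mathrm P_i(T<\infty,\ d\ne H_i)\le\delta$ for $i=1,2$ and all $P_1,P_2\in\mathcal M_k$.

This is a finite-length form of Gutman's universal constraint. We measure speed at a fixed pair of well-behaved sources. By symmetry it suffices to do so under $H_1$.

**Definition 3 (Optimal Stopping Time).** A pair $(P_1,P_2)$ is *regular* if it consists of two distinct stationary Markov sources of some order $r\ge0$ with positive transition probabilities. We always take $k\ge r$. The optimal stopping time $n^\star=n^\star(N,k,\delta)$ is the least $n$ for which some $(k,\delta)$-reliable test satisfies
$$\mathrm P_1(T\le n,\ d=H_1)\ge 1/2 .$$
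The test may depend on $(P_1,P_2)$. If there is no such $n$, then $n^\star=\infty$.

**Remark 1.** We use a quantile because reliability with $\delta<1/2$ forces an infinite mean. Indeed, the constraint for the pair $(P_1,P_1)$ gives $\{T=\infty\}$ positive probability. This persists under $(P_1,P_2)$, since every training sequence remains possible. The test of [4] obtains a finite mean by forcing a decision at time $N^2$.

For comparison we recall the memoryless result. Put $\mathrm{GJS}(P,Q,\beta)=\beta \mathrm D(P\|R)+\mathrm D(Q\|R)$, where $R=(\beta P+Q)/(1+\beta)$.

**Theorem 1** (Haghifam, Tan and Khisti [4, Thm. 2]). *Let $P_1,P_2$ be memoryless, and let $\gamma>0$ be smaller than their Chernoff information. A test based on the empirical GJS divergence has error probabilities at most $e^{-\gamma N+o(N)}$. Its mean stopping time under $H_1$ is $(1+o(1))N/\beta$, where $\beta>0$ solves $\mathrm{GJS}(P_2,P_1,\beta)=\gamma\beta$.*

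### B. Main Results

For $x\in\mathcal X^N$ and $k<t\le N$, let $S_t=(x_{t-k},\dots,x_{t-1})$ be the context at position $t$. Let $N_s$ be the number of positions with context $s$. Define $S'_t$ and $n_s$ in the same way for $y\in\mathcal X^n$.

**Definition 4 (Overlap).** The overlap of $x$ and $y$ is $O=\sum_s\min\{N_s,n_s\}$. For a regular pair, set $\lambda_s=NP_2(s)$, $\mu_s=nP_1(s)$ and
$$\Omega(n)=\sum_{s\in\mathcal S}\min\{\lambda_s,\ \mu_s,\ \lambda_s\mu_s\}.\tag{1}$$

Lemma 4 shows that, for $N,n\ge 2k$, the quantity $\Omega(n)$ is within constant factors of the expected overlap of $X_2^N$ and $Y^n$ under $H_1$.

Our test compares the symbols that follow shared contexts. A *bet* $(h,m)$ consists of an integer $m\ge1$ and a function $h:\mathcal X^{\ell+1}\to\mathbb Q\cap(-1,m)$ for some $\ell\ge0$. When $\ell\le k$, we write $h(s,a)$ for its value on the last $\ell$ symbols of $s$ followed by $a$. There are countably many bets. Fix, once and for all, positive weights $\nu(h,m)$ that sum to one.

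If $t$ is the $j$-th position of $x$ with context $s$, put $\omega_t=\min\{1,[n_s/m^2-j+1]_+\}$. If $t$ is the $j$-th position of $y$ with context $s$, put $\omega'_t=\mathbb 1\{j\le m^2N_s\}$. These weights balance at every context:
$$\sum_{t:S_t=s}\omega_t=\frac1{m^2}\sum_{t:S'_t=s}\omega'_t=\min\{N_s,\ n_s/m^2\}.\tag{2}$$
For each bet define
$$F=\prod_t\big(1+\omega_t\,h(S_t,x_t)\big),\qquad F'=\prod_t\big(1-\omega'_t\,h(S'_t,y_t)/m\big),$$
and define the score
$$\Gamma(x,y)=\sum_{(h,m):\,\ell\le k}\nu(h,m)\,F^{m/(m+1)}(F')^{1/(m+1)} .\tag{3}$$

The test $\Phi_{\rm seq}=(T_{\rm seq},d_{\rm seq})$ *eliminates* class $i$ at time $n=2^j$, $j\ge1$, if
$$\Gamma(X_i^N,Y^n)\ge j(j+1)/\delta .\tag{4}$$
It stops at the first elimination and declares the other class, breaking ties arbitrarily. It uses no knowledge of $P_1$, $P_2$ or $r$.

**Theorem 2 (Achievability).** *The test $\Phi_{\rm seq}$ is $(k,\delta)$-reliable. For every regular pair and $\varepsilon\in(0,1)$, there is $C$ such that*
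$$\Omega(n)\ge C(L+\Lambda^2)\quad\Longrightarrow\quad \mathrm P_1(T_{\rm seq}\le n)\ge1-\varepsilon .$$

**Theorem 3 (Converse).** *For every regular pair and $\varepsilon\in(0,1)$, there is $c>0$ such that every $(k,\delta)$-reliable test with $\delta\le\varepsilon/25$ satisfies*
$$\mathrm P_1(T\le n,\ d=H_1)\ge\varepsilon\quad\Longrightarrow\quad\Omega(n)\ge c\min\{L/\Lambda,\ (L/\Lambda)^2\}.$$

For $\delta\le1/50$, the two theorems give the matching law
$$\min\{n:\Omega(n)\ge cL/\Lambda^2\}\ \le\ n^\star\ \le\ \min\{n:\Omega(n)\ge C(L+\Lambda^2)\}.\tag{5}$$
The factor $\Lambda$ is logarithmic in $N|\mathcal S|$. We do not know whether these factors can be removed, but they do not affect the exponents below.

**Corollary 1.** *Let $(P_1,P_2)$ be a memoryless regular pair and let $\delta\le1/50$. Suppose that $k/\log N\to\kappa\in(0,\infty)$ and $\log L/\log N\to\theta\in[0,1)$. Then $n^\star=N^{\tau(\kappa,\theta)+o(1)}$, where*
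$$\tau(\kappa,\theta)=\theta+\min_{Q:\ \kappa \mathrm D(Q\|P_2)\le1-\theta}\Big\{\kappa \mathrm D(Q\|P_1)+\big[\kappa \mathrm H(Q)+\kappa \mathrm D(Q\|P_2)-1\big]_+\Big\}$$
*and $Q$ ranges over distributions on $\mathcal X$. The test $\Phi_{\rm seq}$ attains this exponent.*

**Remark 2.** A converse must explain both sequences by one chain, and the two obvious constructions fall short. Giving each context the kernel of the source that visits it more often costs about $\sum_s\min\{\lambda_s,\mu_s\}$ nats. This can exceed $\Omega$ by a power of $N$. Memorizing one sequence costs about the number of its own repeated contexts, which can also be far larger than $\Omega$. Lemma 2 charges only for interaction *between* the two chains.

**Remark 3.** The converse is not an effect of arbitrary initial laws. If $L\ge C\Lambda^2$, Theorem 3 remains true when reliability is required only for stationary sources with positive kernels. This is proved after Theorem 3.

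### C. Comparison to the Memoryless Scheme and to Gutman's Scheme

We first return to the exponentially small errors of Theorem 1.

**Corollary 2.** *Fix a regular pair and let $\delta=e^{-\gamma N}$. Suppose that $k/\log\log N\to\infty$ and $k=o(N)$. If $0<\gamma<\mathrm D(P_2\|P_1)$, then*
$$n^\star=e^{k\mathrm D(P_2\|P_1)+o(k)}\,\max\big\{N,\ e^{k\mathrm H(P_2)}\big\},\tag{6}$$
*and $\Phi_{\rm seq}$ attains this. If $\gamma>\mathrm D(P_2\|P_1)$, then $n^\star=\infty$ for large $N$.*

The linear stopping time of Theorem 1 is thus multiplied by a factor exponential in $k$, even when the true sources are memoryless. The exponent does not depend on $\gamma$. It *increases* with the divergence, because dissimilar sources rarely produce a common context.

For the pair $P_1=[0.1,0.3,0.6]$, $P_2=[0.45,0.45,0.1]$ used in [4], and $k\sim\kappa\log N$, the exponent of $N$ in (6) is approximately $\max\{1+0.68\kappa,\ 1.63\kappa\}$.

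Gutman's test uses a test sequence whose length is proportional to $N$. The next result gives the largest order that any test can handle with $N$ test samples.

**Corollary 3.** *Fix a memoryless regular pair and $\delta\le1/50$, and let $k/\log N\to\kappa\in(0,\infty)$. Put*
$$\kappa^\star=\max_Q\min\Big\{\frac1{\mathrm D(Q\|P_1)},\ \frac1{\mathrm D(Q\|P_2)},\ \frac2{\mathrm H(Q)+\mathrm D(Q\|P_1)+\mathrm D(Q\|P_2)}\Big\}.$$
*For large $N$, we have $n^\star\le N$ if $\kappa<\kappa^\star$, and $n^\star>N$ if $\kappa>\kappa^\star$.*

Arratia and Waterman [13] showed that the longest common substring of independent length-$N$ samples from $P_1$ and $P_2$ has length $(\kappa^\star+o(1))\log N$ almost surely. Their constant is therefore a fundamental limit of classification.

The type-counting analysis of Gutman's test gives no guarantee once $|\mathcal X|^k$ is of order $N$. For nearly uniform sources, $\kappa^\star$ is close to $2/\log|\mathcal X|$, so $\Phi_{\rm seq}$ works with almost $N^2$ contexts.

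## III. Sequential Classification: Multi-Class Problem

### A. Problem Statement

Now there are $M$ independent training sequences $X_i^N\sim P_i$, with $M$ fixed. A test is $(k,\delta)$-reliable if $\mathrm P_i(T<\infty,\ d\neq H_i)\le\delta$ for all $i$ and all $P_1,\dots,P_M\in\mathcal M_k$. Let $\Omega_{i,j}(n)$ be (1) with $\lambda_s=NP_j(s)$ and $\mu_s=nP_i(s)$.

### B. Main Results

We eliminate classes by (4) and stop once at least $M-1$ have been eliminated. We declare the surviving class, or an arbitrary class if none survives.

**Theorem 4.** *This test is $(k,\delta)$-reliable. If all pairs $(P_i,P_j)$ with $i\neq j$ are regular, then the implications in Theorems 2 and 3 hold under each $H_i$, with $\Omega(n)$ replaced by $\min_{j\ne i}\Omega_{i,j}(n)$.*

## IV. Proofs of the Main Results

### A. Preliminary Lemmas

In the first two lemmas, $\mathcal S$ is any finite set. A *closed walk* is a finite sequence $\mathbf a=(s_1,\dots,s_j)$ of states. Its weight under a nonnegative matrix $A$ is
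$$A(\mathbf a)=A(s_1,s_2)\cdots A(s_{j-1},s_j)A(s_j,s_1).$$
The empty walk has weight one. A *cycle* is a nonempty closed walk with distinct states, taken up to rotation. If the row sums of $A$ are less than one, put
$$G_A(s)=(I-A)^{-1}(s,s)=\sum_{j\ge0}A^j(s,s)\ge1 .$$

Given nonnegative weights $w$ on cycles and $R\subseteq\mathcal S$, let
$$Z_w(R)=\sum_{\mathcal F}(-1)^{|\mathcal F|}\prod_{\mathbf c\in\mathcal F}w(\mathbf c),$$
where $\mathcal F$ runs over all families of pairwise disjoint cycles in $R$, including the empty family. Call $w$ *admissible* if $Z_w(R)>0$ for all $R$.

When $w(\mathbf c)=A(\mathbf c)$ we write $Z_A$. The Leibniz formula gives $Z_A(R)=\det(I-A_R)$, where $A_R$ is the principal submatrix on $R$.

If $Z_w>0$ on all subsets of $R$ and $s\notin R$, define
$$\rho_w(s,R)=\sum_{\mathbf c:\ s\in\mathbf c\subseteq R\cup\{s\}}w(\mathbf c)\frac{Z_w(R\setminus\mathbf c)}{Z_w(R)} .\tag{7}$$
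Sorting the families by their cycle through $s$ gives
$$Z_w(R\cup\{s\})=Z_w(R)\big(1-\rho_w(s,R)\big).\tag{8}$$
For $\mathbf c=(s,s_1,\dots,s_j)$, put $R_i=R\setminus\{s_1,\dots,s_i\}$. Telescoping the ratio in (7) by means of (8) yields
$$\rho_w(s,R)=\sum_{\mathbf c=(s,s_1,\dots,s_j)}w(\mathbf c)\prod_{i=1}^j\frac1{1-\rho_w(s_i,R_i)} .\tag{9}$$

The polynomial $Z_w$ is the independence polynomial of Shearer [14], and the following monotonicity argument is standard in that theory [15].

**Lemma 1.**

1. *Fix $s$. Then $w$ is admissible if and only if $Z_w>0$ on all subsets of $\mathcal S\setminus\{s\}$ and $\rho_w(s,\mathcal S\setminus\{s\})<1$.*
2. *If $A\ge0$ has row sums less than one, then its cycle weights are admissible and $\rho_A(s,R)\le1-1/G_A(s)$.*

*Proof.* Induction on $|R|$ in (9) shows that $\rho_w(s,R')\le\rho_w(s,R)$ for $R'\subseteq R$, whenever the right side is defined. Together with (8), this proves Part 1.

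In Part 2, $\det(I-tA_R)$ does not vanish for $t\in[0,1]$, so it is positive at $t=1$. Cramer's rule and (8) give $1-\rho_A(s,\mathcal S\setminus\{s\})=1/G_A(s)$. Monotonicity finishes the proof. ∎

The next lemma is the core of the converse. Its proof fixes one state at a time while controlling a polynomial, in the spirit of interlacing families [16] and their use with mixed determinants [17]. Each step is a dependent rounding of the kind used in [18].

**Lemma 2 (Splitting).** *Let $A,B$ be nonnegative matrices on $\mathcal S$ with row sums less than one. There is a random nonnegative matrix $W$, with finitely many values and row sums less than one, such that*
$$\mathbb E[W(\mathbf a)W(\mathbf b)]\ \ge\ A(\mathbf a)B(\mathbf b)\prod_{s\in\mathbf a}\frac1{G_B(s)}\prod_{s\in\mathbf b}\frac1{G_A(s)}\tag{10}$$
*for all closed walks $\mathbf a,\mathbf b$ with no common state. The products count visits with multiplicity.*

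*Proof.* Define
$$A'(s,s')=\frac{A(s,s')}{G_B(s)},\qquad B'(s,s')=\frac{B(s,s')}{G_A(s)}.$$
The right side of (10) equals $A'(\mathbf a)B'(\mathbf b)$. Give each cycle the weight $w(\mathbf c)=A'(\mathbf c)+B'(\mathbf c)$.

*Step 1: $w$ is admissible.* We prove by induction on $|R|$ that, for $s\notin R$,
$$1-\rho_w(s,R)\ \ge\ \max\Big\{\frac{1-\rho_A(s,R)}{G_B(s)},\ \frac{1-\rho_B(s,R)}{G_A(s)}\Big\}>0 .\tag{11}$$
By (8) and the induction hypothesis, $Z_w>0$ on all subsets of $R$, so $\rho_w(s,R)$ is defined.

Split (9) into the terms with $A'(\mathbf c)$ and those with $B'(\mathbf c)$. Apply the first bound of (11) to the factors of the former and the second bound to the factors of the latter. The factors $G_B(s_i)$ and $G_A(s_i)$ cancel against those in $A'$ and $B'$. Hence (9) for $A$ and $B$ gives
$$\rho_w(s,R)\le\frac{\rho_A(s,R)}{G_B(s)}+\frac{\rho_B(s,R)}{G_A(s)} .$$
By Lemma 1, the last term is at most $\rho_B(s,R)\le1-1/G_B(s)$. This gives the first bound in (11), and the second is symmetric. The argument includes the base case $R=\emptyset$, where the products are empty. Admissibility follows from (8) and (11).

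*Step 2: each state is given to one matrix.* We process the states in a fixed order, modifying $A'$ and $B'$ while keeping $w$ admissible. At state $s$, write $\rho_w(s,\mathcal S\setminus\{s\})=\alpha+\beta$, where $\alpha$ and $\beta$ are the contributions of the current $A'$ and $B'$ to (7).

- Suppose $\alpha,\beta>0$. With probability $\alpha/(\alpha+\beta)$, multiply row $s$ of $A'$ by $(\alpha+\beta)/\alpha$ and set row $s$ of $B'$ to zero. Otherwise, multiply row $s$ of $B'$ by $(\alpha+\beta)/\beta$ and set row $s$ of $A'$ to zero.
- If $\alpha=0$, set row $s$ of $A'$ to zero. If $\alpha>0=\beta$, set row $s$ of $B'$ to zero.

Neither the values $Z_w(R)$ with $s\notin R$ nor the sum $\alpha+\beta$ change. Thus $w$ stays admissible by Lemma 1.

At most one of $\mathbf a,\mathbf b$ visits $s$. If neither does, $A'(\mathbf a)B'(\mathbf b)$ is unchanged. If $\mathbf a$ visits $s$ exactly $j\ge1$ times and $\alpha,\beta>0$, the step multiplies this product, in conditional expectation, by
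$$\Big(\frac{\alpha+\beta}{\alpha}\Big)^{j-1}\ge1.$$
The same holds for $\mathbf b$ with $\beta$ in place of $\alpha$.

If $\alpha=0$, no cycle through $s$ has positive $A'$-weight. Then no closed walk through $s$ has positive $A'$-weight either, so nothing is lost. The case $\beta=0$ is the same. The final matrices $A'',B''$ therefore satisfy (10) with $A''(\mathbf a)B''(\mathbf b)$ in place of $W(\mathbf a)W(\mathbf b)$.

*Step 3: normalization.* We now have a partition $\mathcal S=\mathcal S_A\cup\mathcal S_B$ such that the rows of $B''$ vanish on $\mathcal S_A$ and those of $A''$ vanish on $\mathcal S_B$. Let $W_0$ be block diagonal, with blocks $A''_{\mathcal S_A}$ and $B''_{\mathcal S_B}$. Every nonempty closed walk satisfies $W_0(\mathbf a)=A''(\mathbf a)+B''(\mathbf a)$. Thus $Z_{W_0}=Z_w>0$, and for $t\ge1$,
$$\det(tI-W_0)=\sum_{R\subseteq\mathcal S}(t-1)^{|\mathcal S\setminus R|}Z_w(R)>0 .$$
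By the Perron–Frobenius theorem, $W_0$ has spectral radius less than one. Put $f=(I-W_0)^{-1}\mathbf 1\ge\mathbf 1$ and
$$W(s,s')=W_0(s,s')f(s')/f(s).$$
Row $s$ of $W$ sums to $1-1/f(s)$, and closed walks have the same weights under $W$ and $W_0$. ∎

From now on $\mathcal S=\mathcal X^k$ and a regular pair is fixed. Let $p>0$ be its smallest transition probability. Let $\Pi_i$ be the transition matrix of the contexts under $P_i$.

**Lemma 3.** *There are $K\ge1$ and $\sigma\in(0,1)$, depending only on the pair, such that the following hold for $i=1,2$.*

1. *Given any finite past, the probability that a word $w$ occurs after a gap of $g\ge0$ symbols lies between $P_i(w)/K$ and $\min\{K,1+K\sigma^g\}P_i(w)$.*
2. *$P_i(s)\ge p^k$. Moreover, $\Pi_i^j(s,s)\le KP_i(s)$ for $j\ge k$, and $\sum_s\Pi_i^j(s,s)\le K$ for $1\le j<k$.*
3. *For a sample of length $N$ from $P_i$, $\operatorname{Var}N_s\le CNP_i(s)$.*

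*Proof.* The conditional probability of a symbol given any preceding symbols lies in $[p,1-p]$. This gives $P_i(s)\ge p^k$. Conditioning on the past changes only the first $r$ factors of $P_i(w)$, so it changes $P_i(w)$ by a factor in $[p^r,p^{-r}]$. The law of the $r$ symbols preceding $w$ converges geometrically in $g$ to its positive stationary law. This proves Part 1 and the bound for $j\ge k$.

For $j<k$, the entry $\Pi_i^j(s,s)$ vanishes unless $s$ has period $j$. In that case $s$ is determined by its last $j$ symbols $w$, and the entry is at most $KP_i(w)$. Summing over $w$ proves Part 2.

The covariance of $\mathbb 1\{S_t=s\}$ and $\mathbb 1\{S_{t+j}=s\}$ is at most $P_i(s)(1-p)^j$ for $0\le j<k$, and at most $K\sigma^{j-k}P_i(s)^2$ for $j\ge k$. Summing proves Part 3. ∎

Unless stated otherwise, $x\sim P_2$ and $y\sim P_1$ are independent, with lengths $N$ and $n$, and $\Omega=\Omega(n)$. Partition the contexts into
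$$\mathcal S_0=\{s:\lambda_s<1,\ \mu_s<1\},\qquad\mathcal S_1=\{s:\mu_s\ge\max\{1,\lambda_s\}\},\qquad\mathcal S_2=\mathcal S\setminus(\mathcal S_0\cup\mathcal S_1).$$
On these sets the minimum in (1) equals $\lambda_s\mu_s$, $\lambda_s$ and $\mu_s$, respectively. Therefore
$$O\le U:=\sum_{s\in\mathcal S_0}N_sn_s+\sum_{s\in\mathcal S_1}N_s+\sum_{s\in\mathcal S_2}n_s,\qquad\mathbb EU\le\Omega .\tag{12}$$

We use three immediate properties of (1):

- $\Omega\le\min\{N,n\}$.
- Multiplying $N$ and $n$ by $a\ge1$ and $b\ge1$ multiplies $\Omega$ by a factor in $[1,ab]$.
- $\Omega(n)=N$ for $n\ge\bar n:=\lceil Np^{-k}\rceil$, and $\log\bar n\le C\Lambda$.

Let $D(s)=\mathrm D(P_2(\cdot|s)\|P_1(\cdot|s))$. It depends only on the last $r$ symbols of $s$ and is not identically zero. Put $O^+=\sum_{s:D(s)>0}\min\{N_s,n_s\}$.

**Lemma 4.** *If $N,n\ge2k$, then $\mathbb EO^+\ge c\,\Omega$. For every $\varepsilon>0$ there is $C$ such that $\Omega\ge Ck^2$ implies $\mathbb P(O^+\ge\Omega/C)\ge1-\varepsilon$.*

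The proof is a second-moment computation and is given in the Appendix.

### B. Proof of the Results for the Binary Case

We first analyze the score and then turn to the converse. The cancellation in the next lemma resembles that in the two-sample e-variables of Turner, Ly and Grünwald [19].

**Lemma 5.** *If $x$ and $y$ are independent order-$k$ chains with a common kernel $V$, then $\mathbb E\,\Gamma(x,y)\le1$.*

*Proof.* Fix a bet and put $\bar h(s)=\sum_aV(a|s)h(s,a)$. Define $\bar F,\bar F'$ like $F,F'$, with $\bar h$ in place of $h$.

Given $y$, the weight $\omega_t$ is a function of $x_1,\dots,x_{t-1}$. Hence $F/\bar F$ is a product of factors with conditional mean one, and $\mathbb E[F/\bar F]=1$. Conditioning on $x$ gives $\mathbb E[F'/\bar F']=1$ in the same way.

By $\log(1+z)\le z$ and (2),
$$m\log\bar F+\log\bar F'\le\sum_s\bar h(s)\Big(m\sum_{t:S_t=s}\omega_t-\frac1m\sum_{t:S'_t=s}\omega'_t\Big)=0 .$$
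The weighted arithmetic–geometric mean inequality now gives
$$F^{m/(m+1)}(F')^{1/(m+1)}\le\frac m{m+1}\cdot\frac F{\bar F}+\frac1{m+1}\cdot\frac{F'}{\bar F'} .$$
Take expectations and sum over the bets. ∎

**Lemma 6.** *For each $\eta\in(0,1)$ there is $m$, depending only on $\eta$ and the pair, such that*
$$\log\Gamma(x,y)\ge(1-\eta)\sum_sD(s)\min\{N_s,n_s/m^2\}-\Delta,$$
*where $\Delta$ is a random variable with $\mathbb E\Delta^2\le C(1+\Omega)$.*

*Proof.* For a bet with $\ell=r$, put
$$d_{h,m}(s)=\frac m{m+1}\sum_aP_2(a|s)\log\big(1+h(s,a)\big)+\frac{m^2}{m+1}\sum_aP_1(a|s)\log\Big(1-\frac{h(s,a)}m\Big).$$
This tends to $D(s)$ as $m\to\infty$ and $h(s,a)\to P_2(a|s)/P_1(a|s)-1$. Where $D(s)=0$, take $h(s,\cdot)=0$. Only finitely many suffixes are involved, so some bet has $d_{h,m}\ge(1-\eta)D$ everywhere.

Keep only this bet in (3), and use $\log(1+\omega h)\ge\omega\log(1+h)$ for $\omega\in[0,1]$. Center each logarithm at its conditional mean given the context. By (2), the means add up to $\sum_sd_{h,m}(s)\min\{N_s,n_s/m^2\}$.

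What remains is the constant $\log\nu(h,m)$ and two centered sums. The first is a martingale given $y$, and the second is a martingale given $x$. Their increments are bounded by $C\omega_t$ and $C\omega'_t$. By (2) and (12), each has second moment at most $C\,\mathbb EO\le C\Omega$. ∎

**Proof of Theorem 2.** An error requires the true class to be eliminated. By Lemma 5 and Markov's inequality, this has probability at most $\sum_j\delta/(j(j+1))=\delta$.

For the second claim we may assume $n\le\bar n$. Replace $n$ by the largest power $2^j\le n$. This at most halves $\Omega$, and $\log(j(j+1))\le C\Lambda$.

Apply Lemma 4, Lemma 6 with $\eta=1/2$, and Chebyshev's inequality. With probability at least $1-\varepsilon$,
$$\log\Gamma(X_2^N,Y^n)\ge c\,\Omega-C\sqrt{1+\Omega}.$$
If the constant in the hypothesis is large enough, this exceeds $L+\log(j(j+1))$, so class 2 is eliminated. ∎

For the converse, we first bound the evidence available to any two-sample test.

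**Lemma 7.** *Let $N,n>k$ and $\xi=1/(2(N+n))$. Let $\phi:\mathcal X^N\times\mathcal X^n\to[0,1]$ satisfy $\mathbb E\phi\ge\varepsilon$ under $x\sim P_2$, $y\sim P_1$. Suppose that $\mathbb E\phi\le\delta'$ whenever $x$ and $y$ are independent chains that start from any two fixed contexts and share a kernel with all entries at least $\xi/|\mathcal X|$. Then*
$$\log(1/\delta')\le C\big(k+\log(N+n)\big)(1+\Omega).$$

*Proof.* *The matrices.* Put $\zeta=1/(4N)$ and $E_2(s,s')=P_2(s')$. Obtain $A$ from $(1-2\zeta)\Pi_2+\zeta E_2$ by setting the rows and columns in $\mathcal S_1$ to zero. Define $B$ in the same way from $P_1$, $n$ and $\mathcal S_2$. Then $G_A=1$ on $\mathcal S_1$ and $G_B=1$ on $\mathcal S_2$.

Since $\Pi_2E_2=E_2\Pi_2=E_2^2=E_2$, we have $A^j\le(1-\zeta)^j(\Pi_2^j+E_2)$ entrywise, and similarly for $B$. Put $q_i(s)=\sum_{j=1}^{k-1}\Pi_i^j(s,s)$. Lemma 3 gives
$$G_A(s)-1\le q_2(s)+C\lambda_s,\qquad G_B(s)-1\le q_1(s)+C\mu_s,\qquad\sum_sq_i(s)\le Kk .\tag{13}$$

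Let $W$ be given by Lemma 2. Write $s\cdot a$ for the context that follows $s$ when $a$ is emitted. Since $W$ is substochastic, we can choose a kernel $V$ with
$$V(a|s)\ge(1-\xi)W(s,s\cdot a)+\xi/|\mathcal X| .$$
The law of $V$ does not depend on the data.

*The walks.* Fix any $x$ and $y$. From $S_{k+1},\dots,S_N$, delete the visits to $\mathcal S_1$ and the visits to those $s\in\mathcal S_0$ with $n_s\ge1$. From $S'_{k+1},\dots,S'_n$, delete the visits to $\mathcal S_2$. Regard what remains as closed walks $\mathbf a$ and $\mathbf b$. They have no common state, and the numbers of deletions satisfy $d_x+d_y\le U$.

Call a transition of $x$ *kept* if it joins two consecutive undeleted contexts. At most $2d_x+1$ transitions of $x$ are not kept. The edges of $\mathbf a$ are the kept transitions and at most $d_x+1$ other edges, each of $A$-weight at least $\zeta p^k$.

Write $P_2[x]$ and $V[x]$ for probabilities conditional on the first $k$ symbols. Using $(1-2\zeta)^N\ge1/2$ and the fact that the entries of $W$ are at most one, we obtain
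$$A(\mathbf a)\ge\tfrac12(\zeta p^k)^{d_x+1}P_2[x],\qquad V[x]\ge(1-\xi)^N(\xi/|\mathcal X|)^{2d_x+1}W(\mathbf a).$$
The analogous bounds hold for $y$, and $(1-\xi)^{N+n}\ge1/2$. Combining them with (10) and $\log G\le G-1$ yields, for all $x$ and $y$,
$$\mathbb E_V\big[V[x]\,V[y]\big]\ \ge\ P_2[x]\,P_1[y]\,e^{-\Psi(x,y)},\tag{14}$$
where
$$\Psi=C\big(k+\log(N+n)\big)(1+U)+\sum_{s\in\mathcal S_0}\Big(N_s\big(G_B(s)-1\big)+n_s\big(G_A(s)-1\big)\Big)\ge0 .$$

*The change of measure.* Now let $x\sim P_2$ and $y\sim P_1$. On $\mathcal S_0$ we have $\lambda_s,\mu_s<1$. By (13), the sum in $\Psi$ therefore has mean at most $2Kk+C\Omega$. Together with (12), this gives
$$\mathbb E\Psi\le C\big(k+\log(N+n)\big)(1+\Omega).$$

Multiply (14) by $\phi(x,y)$ and by the stationary probabilities of the two initial contexts under $P_2$ and $P_1$. Then sum over $x$ and $y$. The hypothesis on $\phi$ and Markov's inequality give
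$$\delta'\ \ge\ \mathbb E[\phi\,e^{-\Psi}]\ \ge\ (\varepsilon/2)\exp(-2\,\mathbb E\Psi/\varepsilon).$$
Taking logarithms proves the lemma. ∎

**Proof of Theorem 3.** Define
$$\phi(x,y)=\mathrm P_1(T\le n,\ d=H_1\mid X_2^N=x,\ Y^n=y).$$
Then $\mathbb E\phi\ge\varepsilon$. Reliability for the pair $(P_1,V)$ under $H_2$ shows that
$$\mathbb E\phi\le\delta\quad\text{when $x,y$ are independent samples of any one source }V\in\mathcal M_k .\tag{15}$$
Take the initial law to be an equal mixture of two point masses. This gives $\mathbb E\phi\le4\delta$ for any common kernel and any two fixed initial contexts.

We first dispose of two extreme cases.

- If $n\le k$, apply (15) with the initial law $(P_1+P_2)/2$ and the kernel of $P_2$. This gives $\varepsilon\le4\delta$, a contradiction. The case $N\le k$ is symmetric.
- If $n\ge\bar n$, apply (15) with $V=P_1$. This gives $\delta\ge p^N\varepsilon$, so $L\le CN=C\Omega$ and the claim holds.

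We may thus assume $N>k$ and $k<n<\bar n$.

For an integer $J\ge1$, cut sequences of lengths $JN$ and $Jn$ into $J$ pairs of consecutive blocks. Using independent randomness, mark each pair with probability equal to its value of $\phi$. Let $\phi_J$ be the probability that at least $\varepsilon J/2$ pairs are marked.

Under $P_2\otimes P_1$, stationarity shows that the expected number of marks is at least $\varepsilon J$. Hence $\mathbb E\phi_J\ge\varepsilon/2$.

Under a common kernel, the Markov property shows that each pair is marked with conditional probability at most $4\delta$ given the past. The Chernoff bound then gives
$$\mathbb E\phi_J\le(8e\delta/\varepsilon)^{\varepsilon J/2}\le e^{-cJL},$$
where we used $\delta\le\varepsilon/25$ and $8e<25$. Lemma 7 applied to $\phi_J$ yields
$$JL\le C_0(\Lambda+\log J)(1+J^2\Omega),$$
with $C_0$ independent of $J$.

Put $u=L/\Lambda$ and $J=\lceil C_1/u\rceil$. Since $L,\Lambda\ge1$, we have $\Lambda+\log J\le C_2\Lambda$ with $C_2=2+\log(C_1+1)$. Choose $C_1$ so large that $C_1\ge2C_0C_2$. Then
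$$2C_0C_2\le Ju\le C_0C_2(1+J^2\Omega).$$
It follows that $\Omega\ge u/(2C_0C_2J)\ge c\min\{u,u^2\}$. ∎

**Proof of Remark 3.** Suppose (15) holds only for stationary $V$ with positive kernels. The case $n\ge\bar n$ is unchanged. If $\min\{N,n\}\le k$, then $V=P_1$ or $V=P_2$ gives $\delta\ge p^k\varepsilon$, which contradicts $L\ge C\Lambda^2$.

In the remaining case, each kernel in Lemma 7 gives every context stationary probability at least $(\xi/|\mathcal X|)^k$. The lemma therefore applies to $\phi$ with $\delta'=\delta e^{C'\Lambda^2}$. It gives $\Omega\ge cL/\Lambda$ once $L\ge C\Lambda^2$ with $C$ large enough. ∎

### C. Proof of Corollaries 1–3

**Proof of Corollary 1.** Put
$$a(Q)=1-\kappa \mathrm D(Q\|P_2),\qquad b(Q)=\kappa \mathrm D(Q\|P_1)+[\kappa \mathrm H(Q)-a(Q)]_+ .$$
Let $n=\lceil N^t\rceil$ with $t\ge0$. Sum each of $\lambda_s$, $\mu_s$ and $\lambda_s\mu_s$ over the contexts of type $Q$. Up to $o(1)$, the resulting exponents of $N$ are
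$$a(Q),\qquad t-\kappa \mathrm D(Q\|P_1),\qquad a(Q)+t-\kappa \mathrm D(Q\|P_1)-\kappa \mathrm H(Q).$$
The summands are constant on each type class, and there are $N^{o(1)}$ types. By continuity,
$$\Omega(n)=N^{g(t)+o(1)},\qquad g(t)=\max_Q\min\{a(Q),\ t-b(Q)\}.$$

If $t<\tau(\kappa,\theta)$, compactness gives $g(t)<\theta$. If $t>\tau(\kappa,\theta)$, move a minimizer in the definition of $\tau$ slightly towards $P_2$. Since $a$ is concave and $a(P_2)=1>\theta$, this shows $g(t)>\theta$. Both thresholds in (5) are $N^{\theta+o(1)}$, and the result follows. ∎

**Proof of Corollary 2.** Write $\mathrm H=\mathrm H(P_2)$, $\mathrm D=\mathrm D(P_2\|P_1)$ and $n_0=e^{k\mathrm D}\max\{N,e^{k\mathrm H}\}$. For small $\eta>0$, let $\mathcal T$ be the set of contexts with
$$|\log P_2(s)+k\mathrm H|\le\eta k,\qquad|\log P_1(s)+k(\mathrm H+\mathrm D)|\le\eta k .$$
An additive average along a finite irreducible chain deviates from its stationary mean by a fixed amount with exponentially small probability [20, Sec. 3.1]. Thus $P_2(\mathcal T^c)\le e^{-ck}$ for large $k$. Also,
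$$\Omega(n)=\sum_s\lambda_s\min\Big\{1,\frac{\mu_s}{\max\{1,\lambda_s\}}\Big\},$$
and on $\mathcal T$ the ratio $\mu_s/\max\{1,\lambda_s\}$ is within a factor $e^{2\eta k}$ of $n/n_0$.

If $n\le n_0e^{-3\eta k}$, then $\Omega(n)\le N(e^{-\eta k}+e^{-ck})=o(N/\Lambda)$, because $\log\Lambda=o(k)$. Theorem 3 requires $\Omega(n)\ge c\gamma N/\Lambda$. Hence $n^\star>n$.

Next let $n=2^j$ be the least power of two above $n_0e^{3\eta k}$. Take $\eta$ so small that $(1-\eta)\mathrm D>\gamma$, and let $m$ be given by Lemma 6. For $s\in\mathcal T$, independence and Part 3 of Lemma 3 give
$$\mathbb E\big[N_s\mathbb 1\{n_s<m^2N_s\}\big]\le\lambda_s\,\mathbb P(n_s<\mu_s/4)+\frac{4m^2\,\mathbb EN_s^2}{\mu_s}\le C\lambda_se^{-\eta k}.$$
The contexts outside $\mathcal T$ account for $o(N)$ training positions on average. Therefore, in probability,
$$\sum_sD(s)\min\{N_s,n_s/m^2\}=\sum_sD(s)N_s-o(N)=N\mathrm D+o(N),$$
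where the last step uses the ergodic theorem and $k=o(N)$. By Lemma 6 and $\Omega\le N$, the logarithm of the score exceeds $\gamma N+\log(j(j+1))$ with probability tending to one. Since $\eta$ is arbitrarily small, (6) follows.

Finally let $\gamma>\mathrm D$, and choose $\eta<\gamma-\mathrm D$. With $P_2$-probability tending to one, $P_1(x)\ge e^{-N(\mathrm D+\eta)}P_2(x)$. If $n^\star<\infty$, then (15) with $V=P_1$ gives $\delta\ge(1/2-o(1))e^{-N(\mathrm D+\eta)}$. This is false for large $N$. ∎

**Proof of Corollary 3.** We have $\tau(\kappa,0)\le1$ exactly when some $Q$ satisfies
$$\kappa \mathrm D(Q\|P_1)\le1,\qquad\kappa \mathrm D(Q\|P_2)\le1,\qquad\kappa\big(\mathrm H(Q)+\mathrm D(Q\|P_1)+\mathrm D(Q\|P_2)\big)\le2 .$$
This is the condition $\kappa\le\kappa^\star$. If $\kappa<\kappa^\star$, all three inequalities can be made strict, so $\tau(\kappa,0)<1$. Apply Corollary 1. ∎

### D. Proof of the Results for the Multi-Class Problem

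An error still requires the elimination of the true class, so Lemma 5 gives reliability. For achievability under $H_i$, apply the proof of Theorem 2 to each class $j\ne i$ with $\varepsilon/M$ in place of $\varepsilon$, and take a union bound.

For the converse, fix $j\ne i$ and put
$$\phi(x,y)=\mathrm P_i(T\le n,\ d=H_i\mid X_j^N=x,\ Y^n=y).$$
Reliability under $H_j$, with $P_j$ replaced by an arbitrary $V\in\mathcal M_k$, gives (15). The proof of Theorem 3 then bounds $\Omega_{i,j}(n)$ from below. Minimizing over $j$ proves Theorem 4. ∎

## Appendix: Proof of Lemma 4

*First moment.* Let $N,n\ge2k$. Then $\mathbb EN_s\ge\lambda_s/2$ and, by Lemma 3, $\mathbb EN_s^2\le C(\lambda_s+\lambda_s^2)$. The Paley–Zygmund inequality and the integrality of $N_s$ give
$$\mathbb P\big(N_s\ge\max\{1,\lambda_s\}/4\big)\ge c\min\{1,\lambda_s\}.$$
The same holds for $n_s$. By independence, $\mathbb E\min\{N_s,n_s\}\ge c\min\{\lambda_s,\mu_s,\lambda_s\mu_s\}$.

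Fix $w\in\mathcal X^r$ at which the two kernels differ. Replacing the last $r$ symbols of a context by $w$ is an $|\mathcal X|^r$-to-one map. It multiplies each of $\lambda_s$ and $\mu_s$ by at least $p^r$. The contexts ending in $w$ thus carry a constant fraction of (1), and $\mathbb EO^+\ge c\,\Omega$.

*Second moment.* Write $U=U_0+U_1+U_2$ according to (12). Call two positions *near* if they differ by less than $k$, and *far* otherwise. By Lemma 3, the joint law of two far contexts is at most $K$ times the product law. Thus
$$\mathbb EU_i^2\le2k\Omega+K\Omega^2,\qquad i=1,2 .$$

Next, $U_0=\sum_{t,v}\mathbb 1\{S_t=S'_v\in\mathcal S_0\}$. Split $\mathbb EU_0^2$ according to the index pairs $(t,v)$ and $(t',v')$.

- If $t,t'$ are far and $v,v'$ are far, the contribution is at most $K^2\Omega^2$.
- If both are near, it is at most $4k^2\Omega$.
- If $t,t'$ are near and $v,v'$ are far, summing over $v'$ gives a factor at most $K\max_{s\in\mathcal S_0}\mu_s\le K$. The contribution is at most $2kK\Omega$. The remaining case is symmetric.

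Hence $\mathbb E(O^+)^2\le\mathbb EU^2\le C(\Omega^2+k^2\Omega)$. If $\Omega\ge2k^2$, then $N,n\ge2k$, and the Paley–Zygmund inequality gives $\mathbb P(O^+\ge c_1\Omega)\ge c_1$. Here $c_1>0$ depends only on the pair.

*Amplification.* Choose $J$ with $(1-c_1/K^2)^J\le\varepsilon$, and assume $\Omega\ge8J^2k^2$. Take $J$ pairs of consecutive blocks of lengths $\lfloor N/J\rfloor$ and $\lfloor n/J\rfloor$. For one pair of blocks, the quantity (1) is at least $\Omega/(4J^2)\ge2k^2$.

Given the earlier blocks, the law of the next pair is at least $K^{-2}$ times its stationary law. So with probability at least $1-\varepsilon$, some pair has $O^+\ge c_1\Omega/(4J^2)$. The value of $O^+$ for the whole sequences is at least as large. ∎
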